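# Hilbert Space-Valued LQ Mean Field Games with State-Proportional Noise: A Converse to the $\epsilon$-Nash Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium of a linear-quadratic (LQ) mean field game yields approximate Nash equilibria of the $N$-player game. This paper determines how accurate approximate equilibria must be to force the existence of a mean field equilibrium. We use the Hilbert space model of Liu and Firoozi on an arbitrary horizon, and assume that the noise of each agent has a component proportional to its state. A strategy is a fixed linear feedback of the agent's own state plus any square-integrable process adapted to the noises it observes. Each agent is observed by $o(N)$ agents, while deviations may use full information. Let $\epsilon_N$ be the least Nash gap of such strategies. We prove that a mean field equilibrium exists if and only if $\liminf N\epsilon_N<\infty$. When none exists, $\epsilon_N$ is asymptotic to the value of a Tikhonov regularization of the consistency equation, with parameter $1/N$. We then characterize the possible orders of $\epsilon_N$ in this case, and find that the threshold $1/N$ is sharp. For a stochastic heat equation on $\mathbb R^d$ with a Gaussian initial profile, we compute the order at every horizon. At the critical horizon it is $N^{-d/4}$ for $d\le3$, $N^{-1}\log N$ for $d=4$, and $N^{-1}$ for $d\ge5$.

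## 1. Introduction

Mean field game (MFG) theory replaces a game among many similar agents by a control problem for one agent, together with a consistency condition [1, 2]. The replacement is usually justified by an $\epsilon$-Nash theorem: a solution of the consistency condition gives strategies from which no agent in a large population can gain much by deviating.

Delays and spatially distributed states lead to MFGs in Hilbert spaces. Liu and Firoozi [3] study a general LQ model of this kind with multiplicative noise. Under a contraction condition, they obtain a unique equilibrium and an $\epsilon$-Nash theorem with $\epsilon=O(N^{-1/2})$. Arbitrary horizons are treated under monotonicity conditions in [4, 5], and for Volterra dynamics in [6]. In finite dimensions, Huang and Yang [7] obtain $\epsilon=O(1/N)$ when two Riccati equations are solvable. A lower bound of that order, at a mean field fixed point of an entropy-regularized model, appears in [8]. All these estimates start from a solution of the limiting problem.

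Two kinds of results go in the opposite direction. Fischer [9] and Lacker [10] identify limits of approximate Nash equilibria with MFG solutions, possibly in a weak sense, under hypotheses that provide compactness. The asymptotic solvability theory of [11, 7] starts from exact feedback equilibria of finite-dimensional LQ games with bounded rescaled Riccati solutions. Both approaches rest on bounds that are uniform in $N$. An LQ MFG may have no equilibrium, and then such bounds can fail.

The goal of this paper is to answer the following question for the model of [3]. *Can the existence of a mean field equilibrium be read off from the smallest achievable $\epsilon$ alone?* We assume that the noise has a state-proportional component (A3.1). We also assume that strategies consist of a fixed linear own-state feedback and a noise-adapted term, with each agent observed by $o(N)$ agents (A3.2). We impose no contraction or monotonicity condition, and the noise-adapted terms need not be symmetric or bounded in $N$. Under A3.1 and A3.2, the contributions are as follows.

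- (i) A mean field equilibrium exists if and only if the least Nash gap $\epsilon_N$ satisfies $\liminf N\epsilon_N<\infty$ (Theorem 4.3). The main point is the "if" part. It rests on a new coercivity estimate (Theorem 3.2).
- (ii) When no equilibrium exists,
$$\epsilon_N\sim\inf_u\Big\{\mathcal R(u)+\frac1N\mathcal V(u)\Big\}.$$
Here $\mathcal R$ measures the failure of consistency, and $\mathcal V$ is the value of observing the fluctuations of the population. When equilibria exist, the asymptotically best strategies select the one that minimizes $\mathcal V$ (Theorems 4.2 and 4.3).
- (iii) If the control space is finite-dimensional or the semigroup is compact, then either $\epsilon_N=O(1/N)$ or $\epsilon_N$ has a positive limit (Theorem 4.4). In general, the possible orders without an equilibrium are exactly those of nonincreasing sequences $r_N$ for which $Nr_N$ is nondecreasing and unbounded (Theorem 5.3).
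- (iv) For a stochastic heat equation on $\mathbb R^d$, with an initial state whose Fourier transform is continuous and nowhere zero, we find the order of $\epsilon_N$ at every horizon. There is a critical horizon, and the critical dimension is four (Theorem 5.2).

The paper is organized as follows. Section 2 collects notation and standard facts. Section 3 describes the games and proves the coercivity estimate. Section 4 proves the converse theorem, and Section 5 determines the attainable rates. Section 6 shows that the converse can fail under additive noise.

## 2. Preliminaries

### 2.1. Notations and Basic Definitions

Let $H,U,V$ be real separable Hilbert spaces, let $\mathfrak T=[0,T]$, and let $Q$ be a positive trace class operator on $V$. Put $V_Q=Q^{1/2}V$. For an operator $\Sigma$ defined on $V$, $\|\Sigma\|_2$ is the Hilbert–Schmidt norm of $\Sigma Q^{1/2}$, and $\langle\cdot,\cdot\rangle_2$ is the corresponding inner product.

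The pairs $(\xi_i,W_i)$, $i\in\mathbb N$, are i.i.d. Here $W_i$ is a $Q$-Wiener process, and $\xi_i\in L^2(\Omega;H)$ is independent of $W_i$ with mean $\bar\xi$. We write $\mathcal F^i$ for the augmented filtration of $(\xi_i,W_i)$, and $\mathcal F^{[N]}$ for that of all pairs with $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$.

The spaces $\mathcal M^2$ and $\mathcal H^2$ consist of the progressively measurable processes for which, respectively,
$$\|u\|^2=\mathbb E\int_0^T|u(t)|^2dt<\infty,\qquad |x|_{\mathcal H}^2=\sup_{t\in\mathfrak T}\mathbb E|x(t)|^2<\infty .$$
Constants $C,c>0$ may change from line to line. They depend only on the model and on the gain $P$ of A3.2. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ eventually stays between two positive constants.

### 2.2. Linear Stochastic Evolution Equations

Let $A$ generate a $C_0$-semigroup $S(t)$ on $H$. All equations are understood in the mild sense [12]. Let $\Theta,\Theta'$ be strongly continuous families of bounded operators. Then $A+\Theta(t)$ generates a uniformly bounded evolution operator, and the solution of
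$$dx=((A+\Theta)x+a)\,dt+(\Theta'x+a')\,dW_i$$
satisfies the corresponding variation of constants formula. It also satisfies
$$\mathbb E|x(t)|^2\le C\,\mathbb E|x(0)|^2+C\,\mathbb E\int_0^t\big(|a|^2+\|a'\|_2^2\big)ds. \tag{2.1}$$

We use three consequences of independence. Stochastic integrals with respect to different $W_i$ are orthogonal. An integral with respect to $W_i$ has conditional mean zero given all pairs $(\xi_j,W_j)$, $j\ne i$. Conditioning on $\mathcal F^i_T$ commutes with integration against $W_i$.

The following is the variance drop inequality of Madiman and Barron [13].

**Lemma 2.1 (Variance Bound).** *Suppose each index belongs to at most $k$ of the sets $\mathcal N_1,\dots,\mathcal N_N\subseteq\mathcal N$. Let $X_i\in L^2(\Omega;H)$ be a centered function of $(\xi_j,W_j)_{j\in\mathcal N_i}$. Then $\mathbb E|\sum_iX_i|^2\le k\sum_i\mathbb E|X_i|^2$.*

*Proof.* In the Hoeffding decomposition $X_i=\sum_{\emptyset\ne I\subseteq\mathcal N_i}X_{i,I}$, components with different $I$ are orthogonal. Each nonempty $I$ lies in at most $k$ of the sets, so $|\sum_iX_{i,I}|^2\le k\sum_i|X_{i,I}|^2$. Take expectations and sum over $I$. ∎

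## 3. Hilbert Space-Valued LQ Games with State-Proportional Noise

### 3.1. $N$-Player Game and Least Nash Gap

We use the model of [3]. With $x^{(N)}=\frac1N\sum_jx_j$, agent $i$ has dynamics
$$dx_i=(Ax_i+Bu_i+F_1x^{(N)})\,dt+(Dx_i+Eu_i+F_2x^{(N)}+\sigma)\,dW_i,\qquad x_i(0)=\xi_i, \tag{3.1}$$
and cost
$$J_i^{[N]}=\mathbb E\int_0^T\Big(|M^{\frac12}(x_i-\widehat F_1x^{(N)})|^2+|u_i|^2\Big)dt+\mathbb E\big|G^{\frac12}\big(x_i(T)-\widehat F_2x^{(N)}(T)\big)\big|^2 . \tag{3.2}$$
Here $B\in\mathcal L(U,H)$ and $F_1,\widehat F_1,\widehat F_2,M,G\in\mathcal L(H)$, with $M,G$ self-adjoint and nonnegative. Moreover, $D,F_2\in\mathcal L(H,\mathcal L(V,H))$, $E\in\mathcal L(U,\mathcal L(V,H))$ and $\sigma\in\mathcal L(V,H)$.

**A3.1 (State-Proportional Noise).** There is $\gamma>0$ such that
$$|Q^{\frac12}(Dx+Eu+F_2z)^*y|\ge\gamma|\langle x,y\rangle|,\qquad x,y,z\in H,\ u\in U .$$

Every model in [3] satisfies A3.1 once a term $\gamma x_i\,d\beta_i$ is added to its dynamics, where the $\beta_i$ are new independent real Brownian motions and $\gamma>0$ is arbitrarily small. Summing squares over $y=O^*e_n$, for an orthonormal basis $\{e_n\}$ of $U$, gives
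$$\|O(Dx+Eu+F_2z)\|_2\ge\gamma|Ox|,\qquad O\in\mathcal L(H,U). \tag{3.3}$$

**A3.2 (Information & Strategies).** A strongly continuous gain $P:\mathfrak T\to\mathcal L(H,U)$ is fixed, independently of $N$. Agent $i$ observes $(\xi_j,W_j)$ for $j$ in a deterministic set $\mathcal N_i\subseteq\mathcal N$ containing $i$, and
$$k_N:=\max_j\#\{i:j\in\mathcal N_i\}=o(N).$$
A *profile* is a family $\mathbf v=(v_1,\dots,v_N)$ of $U$-valued processes in $\mathcal M^2$, with $v_i$ adapted to the observations of agent $i$. Under this profile, agent $i$ applies $u_i=Px_i+v_i$.

The case $k_N=1$, $P=0$ gives all decentralized open-loop controls. The strategies of [3] correspond to deterministic $v_i$ and the gain $P^\circ$ defined below. If $F_1=F_2=0$, every own-state feedback with a unique strong solution and a control in $\mathcal M^2$ is included. Well-posedness of (3.1) follows from [3, Section 3].

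**Definition 3.1 (Least Nash Gap).** Let $\mathcal E_i(\mathbf v)$ be the supremum of the decrease in $J_i^{[N]}$ when agent $i$ switches to any $\mathcal F^{[N]}$-adapted control in $\mathcal M^2$, while the others keep their laws $u_j=Px_j+v_j$. The least Nash gap is
$$\epsilon_N=\inf_{\mathbf v}\max_{i\in\mathcal N}\mathcal E_i(\mathbf v).$$

### 3.2. Limiting Game

#### 3.2.1. Optimal Response to an Input

Replace $x^{(N)}$ in (3.1)–(3.2) by an input $g$, and denote the resulting cost by $J(u;g)$. For $g\in C(\mathfrak T;H)$, let $\Upsilon g$ be the mean of the optimal state. As in [3], a *mean field equilibrium* is the optimal control for a fixed point of $\Upsilon$.

We regard $D,E,F_2$ as operators into the Hilbert space $\mathcal L_2(V_Q,H)$ and take adjoints accordingly. By [14] (see [3, Section 4.2.2], where time is reversed), there is a unique strongly continuous family of nonnegative self-adjoint operators with $\Pi(T)=G$ and
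$$-\tfrac{d}{dt}\langle\Pi x,x\rangle=2\langle\Pi x,Ax\rangle+\langle(M+D^*\Pi D-L^*K^{-1}L)x,x\rangle,\qquad x\in\mathcal D(A),$$
where $K=I+E^*\Pi E$ and $L=B^*\Pi+E^*\Pi D$. Set
$$P^\circ=-K^{-1}L,\qquad \widetilde P=P-P^\circ,\qquad \|w\|_K=\|K^{\frac12}w\|.$$
The norms $\|\cdot\|_K$ and $\|\cdot\|$ are equivalent. Let $\Phi$, $\Phi_P$ and $\Phi_F$ be the evolution operators of $A+BP^\circ$, $A+BP$ and $A+BP^\circ+F_1$, respectively.

For a path $g$, put $\varsigma=F_2g+\sigma$ and
$$a=(\Pi F_1-M\widehat F_1)g+(D+EP^\circ)^*\Pi\varsigma,\qquad q(t)=-\Phi(T,t)^*G\widehat F_2g(T)+\int_t^T\Phi(r,t)^*a(r)\,dr .$$
Write $-K^{-1}(B^*q+E^*\Pi\varsigma)=\Psi g+\psi$, where $\Psi$ is linear and $\psi$ is the contribution of $\sigma$. Then
$$(\Psi g)(t)=\Psi_0(t)g(t)+\int_t^T\Psi_1(t,r)g(r)\,dr+\Psi_2(t)g(T), \tag{3.4}$$
with deterministic, uniformly bounded kernels. For random $g\in\mathcal H^2$, let $(\widehat\Psi g)(t)=\mathbb E[(\Psi g)(t)\,|\,\mathcal F^{[N]}_t]$. By (3.4), $\|\widehat\Psi g\|\le C|g|_{\mathcal H}$.

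**Lemma 3.1 (Excess Cost).** *Let $g\in\mathcal H^2$ be adapted to the filtration of $(\xi_j,W_j)_{j\ne i}$. For every $\mathcal F^{[N]}$-adapted control $u\in\mathcal M^2$ of agent $i$, with state $x$,*
$$J(u;g)-\min J(\cdot\,;g)=\|u-P^\circ x-\widehat\Psi g-\psi\|_K^2 .$$

*Proof.* Put $w=u-P^\circ x$. Apply Itô's formula to $\langle\Pi x,x\rangle$ through the Yosida approximation, as in [15] and [3, Section 4.2.2]. Up to terms that do not depend on $u$, this gives
$$J(u;g)=\|w\|_K^2+2\,\mathbb E\int_0^T\big(\langle x,a\rangle+\langle w,E^*\Pi\varsigma\rangle\big)dt-2\,\mathbb E\langle x(T),G\widehat F_2g(T)\rangle .$$
Substitute
$$x(t)=\Phi(t,0)\xi_i+\int_0^t\Phi(t,s)(Bw+F_1g)\,ds+\int_0^t\Phi(t,s)(Dx+Eu+\varsigma)\,dW_i .$$
The stochastic integral has conditional mean zero given $g$, so it contributes nothing. By Fubini's theorem, the part of the cost that is linear in $w$ equals
$$2\,\mathbb E\int_0^T\langle w,B^*q+E^*\Pi\varsigma\rangle\,dt=-2\,\mathbb E\int_0^T\langle Kw,\widehat\Psi g+\psi\rangle\,dt .$$
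As $u$ varies, $w$ ranges over all adapted processes in $\mathcal M^2$. Completing the square proves the claim. ∎

#### 3.2.2. Consistency Cost and Fluctuation Cost

Let $\mathcal U$ be the space of $\mathcal F^1$-adapted controls in $\mathcal M^2$. For $u\in\mathcal U$, let $x$ solve
$$dx=(Ax+Bu+F_1\bar x)\,dt+(Dx+Eu+F_2\bar x+\sigma)\,dW_1,\qquad x(0)=\xi_1,\quad \bar x=\mathbb Ex . \tag{3.5}$$
One solves first for $\bar x$ and then for $x$. By (2.1), $u\mapsto u-Px$ is an affine homeomorphism of $\mathcal U$. The *consistency cost* is
$$\mathcal R(u)=\|\rho[u]\|_K^2,\qquad \rho[u]=u-P^\circ x-\Psi\bar x-\psi . \tag{3.6}$$
By Lemma 3.1, $u$ is a mean field equilibrium if and only if $\mathcal R(u)=0$.

For $z\in\mathcal H^2$, let $y=Y_iz$ solve
$$dy=((A+BP)y+F_1z)\,dt+((D+EP)y+F_2z)\,dW_i,\qquad y(0)=0 .$$
This is the change in the state of agent $i$ when the average state changes by $z$. With $(Zz)(t)=\int_0^t\Phi_P(t,s)F_1z(s)\,ds$, we have
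$$(Y_iz)(t)=(Zz)(t)+\int_0^t\Phi_P(t,s)\big((D+EP)Y_iz+F_2z\big)\,dW_i . \tag{3.7}$$
Since $Z$ is a deterministic Volterra operator, $I-Z$ has a bounded inverse on $\mathcal H^2$ that preserves adaptedness and commutes with expectation. The *fluctuation cost* is
$$\mathcal V(u)=\|\omega[u]\|_K^2,\qquad \omega[u]=\widetilde PY_2\eta-\widehat\Psi\eta,\qquad \eta=(I-Z)^{-1}(x-\bar x). \tag{3.8}$$
Informally, $\eta/N$ is the contribution of agent 1 to the fluctuation of $x^{(N)}$, and $\omega/N$ is the control error that agent 2 makes by ignoring it. Finally, set
$$\theta(\lambda)=\inf_{u\in\mathcal U}\{\mathcal R(u)+\lambda\mathcal V(u)\},\qquad 0<\lambda\le1 . \tag{3.9}$$

#### 3.2.3. Coercivity

The maps $\rho$ and $\omega$ are affine and continuous. Neither need be injective, but together they control $u$.

**Theorem 3.2 (Coercivity).** *Suppose A3.1 holds. Then, for all $u,u'\in\mathcal U$,*
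$$\|u-u'\|\le C\big(\|\rho[u]-\rho[u']\|+\|\omega[u]-\omega[u']\|\big). \tag{3.10}$$
*In particular, $\|u\|^2\le C(1+\mathcal R(u)+\mathcal V(u))$.*

*Proof.* The linear parts of $\rho$ and $\omega$ are obtained by taking $\xi_1=0$ and $\sigma=0$. We make this choice and prove that $\|u\|\le C(\|\rho\|+\|\omega\|)$. Let $m=|\bar x|_{\mathcal H}$. Since $u=P^\circ x+\Psi\bar x+\rho$, (2.1) gives
$$\|u\|+|\eta|_{\mathcal H}\le C(m+\|\rho\|). \tag{3.11}$$
It therefore suffices to bound $m$. Put $y=Y_2\eta$, $\zeta=Z\eta$ and
$$\ell=\|\widetilde P\zeta\|+\|\rho\|+\|\omega\| .$$

*Step 1: a bound for $\ell$.* By (3.7), $\zeta=\mathbb E[y\,|\,\mathcal F^1_T]$. Hence the decomposition
$$\omega=(\widetilde P\zeta-\widehat\Psi\eta)+\widetilde P(y-\zeta) \tag{3.12}$$
is orthogonal. Applying the Itô isometry, (3.3) and Jensen's inequality to the second term gives
$$\|\omega\|^2\ge\gamma^2\int_0^T\!\!\int_0^t\mathbb E|\widetilde P(t)\Phi_P(t,s)\zeta(s)|^2\,ds\,dt .$$
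Let $0<h\le1$. If $0\le t-s\le h$, then $\zeta(t)-\Phi_P(t,s)\zeta(s)$ has $L^2(\Omega)$ norm at most $Ch|\eta|_{\mathcal H}$. For $t\ge h$ we average over $s\in[t-h,t]$. For $t<h$ we take $s=0$ and use $\zeta(0)=0$. This yields $\|\widetilde P\zeta\|\le Ch^{-1/2}\|\omega\|+Ch|\eta|_{\mathcal H}$. By (3.11),
$$\ell\le Ch^{-\frac12}(\|\rho\|+\|\omega\|)+Chm . \tag{3.13}$$

*Step 2: the fluctuation observes the mean.* Write $\bar\rho=\mathbb E\rho$. Adding the equations of $x-\bar x$ and $\zeta$ shows that $\eta=x-\bar x+\zeta$ solves
$$d\eta=\big((A+BP^\circ+F_1)\eta+B(\rho-\bar\rho+\widetilde P\zeta)\big)dt+(Dx+Eu+F_2\bar x)\,dW_1,\qquad\eta(0)=0 .$$
Thus $|\eta-\eta^0|_{\mathcal H}\le C\ell$, where
$$\eta^0(t)=\int_0^t\Phi_F(t,s)(Dx+Eu+F_2\bar x)\,dW_1 .$$
By (3.12), $\|\widehat\Psi\eta\|\le\ell$, and so $\|\widehat\Psi\eta^0\|\le C\ell$.

For $r\ge t$ we have $\mathbb E[\eta^0(r)\,|\,\mathcal F^1_t]=\Phi_F(r,t)\eta^0(t)$. Therefore $(\widehat\Psi\eta^0)(t)=\Lambda(t)\eta^0(t)$, with
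$$\Lambda(t)=\Psi_0(t)+\int_t^T\Psi_1(t,r)\Phi_F(r,t)\,dr+\Psi_2(t)\Phi_F(T,t).$$
Using the Itô isometry, (3.3) and Jensen's inequality again, we obtain
$$\int_0^T\!\!\int_0^t|\Lambda(t)\Phi_F(t,s)\bar x(s)|^2\,ds\,dt\le C\ell^2 . \tag{3.14}$$

*Step 3: a backward Grönwall argument.* Let $b=\Psi\bar x$. For $s\le r$,
$$\bar x(r)=\Phi_F(r,s)\bar x(s)+\int_s^r\Phi_F(r,r')B(b+\bar\rho)(r')\,dr' . \tag{3.15}$$
Fix $s\le t$ and insert (3.15) in (3.4), which involves only times $r\ge t$. For a constant $C_0>0$, this gives
$$|b(t)|\le|\Lambda(t)\Phi_F(t,s)\bar x(s)|+C_0\int_s^T|b(r)|\,dr+C\ell .$$
Let $\tau=1/(6C_0)$. For $t\ge\tau$ we average over $s\in[t-\tau,t]$. For $t<\tau$ we take $s=0$ and use $\bar x(0)=0$. By (3.14), there is $\chi\ge0$ such that
$$|b(t)|\le\chi(t)+C_0\int_{(t-\tau)^+}^T|b(r)|\,dr,\qquad\int_0^T\chi\,dt\le C\ell .$$
Multiply by $e^{t/\tau}$ and integrate over $\mathfrak T$. The last term contributes at most $C_0\tau e\int_0^Te^{r/\tau}|b(r)|\,dr$. Since $C_0\tau e<\frac12$, it can be absorbed, and $\int_0^T|b|\,dt\le C\ell$.

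Now (3.15) with $s=0$ gives $m\le C\ell$, where $C$ does not depend on $h$. Choosing $h$ small in (3.13) gives $m\le C(\|\rho\|+\|\omega\|)$. ∎

## 4. A Converse to the $\epsilon$-Nash Theorem

### 4.1. Expansion of the Nash Gap

An $\mathcal F^i$-adapted process is a functional of $(\xi_i,W_i)$. We *transport* it to another agent by evaluating the same functional at that agent's pair. The transport of a process $v$ from agent 1 to agent $i$ is denoted by $v^{\langle i\rangle}$.

Given a profile $\mathbf v$, write $v_i=v_i^0+v_i'$, where $v_i^0(t)=\mathbb E[v_i(t)\,|\,\mathcal F^i_T]$ is $\mathcal F^i$-adapted. Transport all the $v_i^0$ to agent 1 and let $v\in\mathcal U$ be their average. The *averaged control* of the profile is the $u\in\mathcal U$ satisfying $u=Px+v$ in (3.5). Its *spread* $s\ge0$ is defined by
$$s^2=\frac1N\sum_i\|v_i-v^{\langle i\rangle}\|^2 .$$
By orthogonality, $\frac1N\sum_i\|v_i'\|^2\le s^2$. The next result does not use A3.1.

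**Proposition 4.1 (Gap Expansion).** *For every profile there is $\alpha\ge0$ such that*
$$\alpha^2\ge\mathcal R(u)+\frac1N\mathcal V(u)+cs^2, \tag{4.1}$$
*with equality if $s=0$, and*
$$\Big|\Big(\frac1N\sum_i\mathcal E_i(\mathbf v)\Big)^{\frac12}-\alpha\Big|\le C\sqrt{\frac{k_N}N}\Big(\alpha+\frac{1+\|u\|}{\sqrt N}\Big). \tag{4.2}$$

*Proof.* Put $n=1+\|u\|+s$ and $\varrho=\sqrt{k_N/N}\,(nN^{-1/2}+s)$. Then $\frac1N\sum_i\|v_i\|^2\le Cn^2$.

*Step 1: the average state.* The mean $\bar x=\mathbb Ex^{(N)}$ solves $\dot{\bar x}=(A+BP+F_1)\bar x+B\,\mathbb Ev$ with $\bar x(0)=\bar\xi$. It therefore coincides with the mean in (3.5), and $|\bar x|_{\mathcal H}\le Cn$. Put $z=x^{(N)}-\bar x$.

Let $x_i^0$ be the state of agent $i$ with input $\bar x$ and law $Px_i^0+v_i^0$. Let $x_i'$ solve
$$dx_i'=((A+BP)x_i'+Bv_i')\,dt+((D+EP)x_i'+Ev_i')\,dW_i,\qquad x_i'(0)=0 .$$
Then $x_i=x_i^0+x_i'+Y_iz$. Moreover, $\mathbb E[x_i'\,|\,\mathcal F_T^i]=0$ and $\mathbb EY_iz=0$. Averaging gives
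$$z=\frac1N\sum_j(x_j^0-\mathbb Ex_j^0)+\frac1N\sum_jx_j'+\frac1N\sum_jY_jz .$$
In $\mathcal H^2$, the first term is at most $CnN^{-1/2}$ by independence. The second is at most $Cs\sqrt{k_N/N}$ by Lemma 2.1. Hence (2.1) and Grönwall's inequality give $|z|_{\mathcal H}\le C(nN^{-1/2}+s)$.

The stochastic integrals in (3.7) are orthogonal for different agents. The third term therefore differs from $Zz$ by at most $CN^{-1/2}|z|_{\mathcal H}\le C\varrho$. With $\eta_j=(I-Z)^{-1}(x_j^0-\mathbb Ex_j^0)$, it follows that $|z-\frac1N\sum_j\eta_j|_{\mathcal H}\le C\varrho$.

Set $z_i=\frac1N\sum_{j\notin\mathcal N_i}\eta_j$. The $\eta_j$ are independent and centered, and $\frac1N\sum_j|\eta_j|_{\mathcal H}^2\le Cn^2$. Thus $|z_i|_{\mathcal H}\le Cn$ and
$$\frac1N\sum_i|z-z_i|^2_{\mathcal H}\le C\varrho^2+\frac{2}{N^3}\sum_i\sum_{j\in\mathcal N_i}|\eta_j|_{\mathcal H}^2\le C\varrho^2 . \tag{4.3}$$

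*Step 2: comparison with a fixed input.* Give agent $i$ the input $g_i=\bar x+z_i$. Its law then produces the state $\hat x_i=x_i^0+x_i'+Y_iz_i$ and the control $\hat u_i=P\hat x_i+v_i$. Let
$$\widehat{\mathcal E}_i=J(\hat u_i;g_i)-\min J(\cdot\,;g_i).$$

In the $N$-player game, let agent $i$ add $w$ to its realized control. Denote the resulting changes of the states by $\delta_j$, and their average by $\delta^{(N)}$. For $j\ne i$ we have $\delta_j=Y_j\delta^{(N)}$, so (2.1) gives
$$\mathbb E|\delta^{(N)}(t)|^2\le\frac{C}{N^2}\|w\|^2+C\int_0^t\mathbb E|\delta^{(N)}(r)|^2dr .$$
Hence $|\delta^{(N)}|_{\mathcal H}\le C\|w\|/N$. It follows that $\delta_i$ is within $C\|w\|/N$ of the change that $w$ causes when the input is fixed.

The cost (3.2) is the squared Hilbert norm of the triple of quantities squared in it. The costs of the perturbation $w$ in the two problems can thus be written as $|X+\mathcal Tw|^2$ and $|\widehat X+\widehat{\mathcal T}w|^2$, with $\mathcal T,\widehat{\mathcal T}$ linear. The preceding estimates show that
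$$|X-\widehat X|\le C|z-z_i|_{\mathcal H},\qquad|\widehat X|\le C(n+\|v_i\|),\qquad|\mathcal Tw-\widehat{\mathcal T}w|\le\frac CN\|w\| .$$
Both $|\mathcal Tw|$ and $|\widehat{\mathcal T}w|$ are at least $\|w\|$, so the corresponding unit vectors differ by at most $C/N$. Now
$$\mathcal E_i^{1/2}=\sup_{w\ne0}\frac{|\langle X,\mathcal Tw\rangle|}{|\mathcal Tw|},$$
and the same formula holds with hats. Together with (4.3), this gives
$$\frac1N\sum_i\big|\mathcal E_i^{1/2}-\widehat{\mathcal E}_i^{1/2}\big|^2\le C\varrho^2 . \tag{4.4}$$

*Step 3: orthogonal decomposition.* By Lemma 3.1,
$$\widehat{\mathcal E}_i=\Big\|\rho_i+\rho_i'+\frac1N\sum_{j\notin\mathcal N_i}\omega_{ij}\Big\|_K^2,$$
where
$$\rho_i=\widetilde Px_i^0+v_i^0-\Psi\bar x-\psi,\qquad\rho_i'=\widetilde Px_i'+v_i',\qquad\omega_{ij}=\widetilde PY_i\eta_j-\widehat\Psi\eta_j .$$
The process $\omega_{ij}$ depends only on the pairs of agents $i$ and $j$, and $\mathbb E[Y_i\eta_j\,|\,\mathcal F_T^i]=Y_i\mathbb E\eta_j=0$. Given all observations of agent $i$, the $\omega_{ij}$ with $j\notin\mathcal N_i$ are therefore independent and centered, while $\rho_i$ and $\rho_i'$ are known. Also, $\rho_i$ is $\mathcal F^i$-adapted and $\mathbb E[\rho_i'\,|\,\mathcal F^i_T]=0$. Hence all the terms are mutually orthogonal.

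The number $o_j=\|\omega_{ij}\|_K$ does not depend on $i\ne j$. Define
$$\alpha^2=\frac1N\sum_j\Big(\|\rho_j\|_K^2+\|\rho_j'\|_K^2+\frac1No_j^2\Big).$$
Each $j$ lies outside at least $N-k_N$ of the sets $\mathcal N_i$. Therefore
$$\Big(1-\frac{k_N}N\Big)\alpha^2\le\frac1N\sum_i\widehat{\mathcal E}_i\le\alpha^2 . \tag{4.5}$$

*Step 4: averaging over agents.* After transport to agent 1, the $x_j^0$ average to the state $x$ in (3.5), by linearity. The $\rho_j$ then average to $\rho=\rho[u]$, and the $\eta_j$ average to $\eta$. Convexity gives $\frac1N\sum_jo_j^2\ge\mathcal V(u)$. Expanding around the average gives
$$\frac1N\sum_j\big(\|\rho_j\|_K^2+\|\rho_j'\|_K^2\big)=\mathcal R(u)+\frac1N\sum_j\|\rho_j+\rho_j'-\rho^{\langle j\rangle}\|_K^2 .$$
The difference $d_j=x_j^0+x_j'-x^{\langle j\rangle}$ solves the state equation with zero initial condition, zero input and $\sigma=0$. Its control is
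$$Pd_j+v_j-v^{\langle j\rangle}=P^\circ d_j+\rho_j+\rho_j'-\rho^{\langle j\rangle}.$$
By (2.1), $\|v_j-v^{\langle j\rangle}\|\le C\|\rho_j+\rho_j'-\rho^{\langle j\rangle}\|$. This proves (4.1). If $s=0$, then $v_j=v^{\langle j\rangle}$ for all $j$, and equality holds.

In particular $s\le C\alpha$, so $\varrho$ is bounded by the right side of (4.2). Now (4.2) follows from (4.4) and (4.5). ∎

### 4.2. Least Nash Gap and Existence of Equilibria

**Theorem 4.2 (Least Nash Gap).** *Suppose A3.1–A3.2 hold. Then, for every $N\ge2$,*
$$\Big|\sqrt{\epsilon_N}-\sqrt{\theta(1/N)}\Big|\le C\sqrt{\frac{k_N}N}\Big(\sqrt{\theta(1/N)}+\frac1{\sqrt N}\Big). \tag{4.6}$$

*Proof.* By Theorem 3.2 and (4.1), every profile satisfies $\|u\|\le C(1+\sqrt N\alpha)$. Thus (4.2) becomes
$$\Big|\Big(\frac1N\sum_i\mathcal E_i(\mathbf v)\Big)^{\frac12}-\alpha\Big|\le C\sqrt{\frac{k_N}N}\Big(\alpha+\frac1{\sqrt N}\Big). \tag{4.7}$$
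Since $\alpha^2\ge\theta(1/N)$, this gives the lower bound in (4.6) when $C\sqrt{k_N/N}\le1$. Otherwise that bound is trivial.

For the upper bound, take any $u\in\mathcal U$ and put $v_i=(u-Px)^{\langle i\rangle}$. By symmetry, all agents have the same gap. Also $s=0$, so $\alpha^2=\mathcal R(u)+\mathcal V(u)/N$. Apply (4.7) and take the infimum over $u$. ∎

By Theorem 3.2, (3.9) is a Tikhonov regularization of the equation $\rho[u]=0$. The limit $\lambda\to0$ below follows the classical argument for such problems [16]. Let
$$\mathcal V_*=\inf\{\mathcal V(u):u\text{ is a mean field equilibrium}\},\qquad\inf\emptyset=\infty .$$

**Theorem 4.3 (Converse Theorem).** *Suppose A3.1–A3.2 hold.*

*(i) We have $\epsilon_N\to\inf_{\mathcal U}\mathcal R$ and $N\epsilon_N\to\mathcal V_*$. In particular, a mean field equilibrium exists if and only if $\liminf_NN\epsilon_N<\infty$.*

*(ii) If no equilibrium exists, then*
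$$\epsilon_N\sim\theta(1/N)\asymp\inf_{g\in C(\mathfrak T;H)}\Big\{|g-\Upsilon g|_{\mathcal H}^2+\frac1N\big(1+|g|_{\mathcal H}^2\big)\Big\}. \tag{4.8}$$
*In particular, the order of $\epsilon_N$ depends neither on $P$ nor on the sets $\mathcal N_i$.*

*(iii) If equilibria exist, exactly one of them, $u_*$, attains $\mathcal V_*$. Let $x_*$ be its state. Every sequence of profiles with $N\max_i\mathcal E_i(\mathbf v^N)\to\mathcal V_*$ satisfies*
$$\frac1N\sum_i\big\|v_i^N-(u_*-Px_*)^{\langle i\rangle}\big\|^2\to0 .$$

*Proof.* (i) As $\lambda\downarrow0$, $\theta(\lambda)$ decreases to $\inf\mathcal R$, and $\theta(\lambda)/\lambda=\inf(\mathcal R/\lambda+\mathcal V)$ increases to a limit $l\le\mathcal V_*$.

Suppose $l<\infty$, and choose $u_\lambda$ with $\mathcal R(u_\lambda)/\lambda+\mathcal V(u_\lambda)\le l+\lambda$. By Theorem 3.2 this family is bounded, so it has a weak cluster point $u$ as $\lambda\to0$. The functionals $\mathcal R$ and $\mathcal V$ are convex and continuous, hence weakly lower semicontinuous. Thus $\mathcal R(u)=0$ and $\mathcal V(u)\le l$. This shows that $l=\mathcal V_*$ in all cases, and that $\mathcal V_*$ is attained when it is finite. Both limits now follow from (4.6).

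(ii) Here $N\theta(1/N)\to\infty$, so (4.6) gives $\epsilon_N\sim\theta(1/N)$. It remains to compare the infimum in (4.8) with $\theta(1/N)+1/N$.

Given $u$, take $g=\bar x$. The law of $u$ differs from the optimal feedback law for $g$ by $\rho[u]$, so $|g-\Upsilon g|_{\mathcal H}^2\le C\mathcal R(u)$. By Theorem 3.2, $|g|_{\mathcal H}^2\le C(1+\mathcal R(u)+\mathcal V(u))$. This gives one inequality.

Conversely, given $g$, let $(x^g,u)$ be the optimal pair, and let $x$ solve (3.5) with this $u$. Then
$$(\bar x-\Upsilon g)(t)=\int_0^tS(t-r)F_1(\bar x-g)(r)\,dr .$$
Grönwall's inequality and (2.1) give $|\bar x-g|_{\mathcal H}+|x-x^g|_{\mathcal H}\le C|g-\Upsilon g|_{\mathcal H}$. Since $\rho[u]=P^\circ(x^g-x)+\Psi(g-\bar x)$, we get $\mathcal R(u)\le C|g-\Upsilon g|_{\mathcal H}^2$. Finally, $\mathcal V(u)\le C(1+|g|^2_{\mathcal H})$.

(iii) The equilibria form an affine subspace. By (3.10), $\omega$ is injective on it, so $\mathcal V$ is strictly convex there and $u_*$ is unique.

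For the given profiles, (4.7) yields $\limsup N\alpha^2\le\mathcal V_*$. By (4.1), their spreads tend to zero, and their averaged controls satisfy $\mathcal R(u^N)\to0$ and $\limsup\mathcal V(u^N)\le\mathcal V_*$. As in (i), the sequence $u^N$ is bounded and its only weak cluster point is $u_*$. Then $\omega[u^N]\to\omega[u_*]$ weakly, with convergent $K$-norms, and hence strongly. By (3.10), $u^N\to u_*$. Since the spreads vanish, the claim follows. ∎

**Remark 1.** Suppose no equilibrium exists. If the gaps of a sequence of profiles tend to zero, then $\mathcal R(u^N)\to0$ by (4.1) and (4.7). Hence $\|u^N\|\to\infty$, since a weak cluster point would be an equilibrium. Such sequences escape the compactness arguments of [9, 10].

### 4.3. The Compact Case

Under a compactness condition, any vanishing gap forces an equilibrium. The proof uses Fredholm theory, which is also applied to a consistency equation in [6].

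**Theorem 4.4 (Dichotomy).** *Suppose A3.1–A3.2 hold and $S(t)B$ is compact for every $t>0$. Then either a mean field equilibrium exists and $\epsilon_N=O(1/N)$, or none exists and $\lim_N\epsilon_N>0$.*

*Proof.* By Theorem 4.3, it suffices to show that $\inf\mathcal R=0$ implies existence. For $b\in L^2(\mathfrak T;U)$, put $(\mathcal Bb)(t)=\int_0^t\Phi_F(t,r)Bb(r)\,dr$. We first show that $\Psi\mathcal B$ is compact on $L^2(\mathfrak T;U)$.

The map $r\mapsto S(r)B$ is norm continuous for $r>0$, because $S(r)B=S(r-r_0)S(r_0)B$ and $S(r_0)B$ is compact. Approximation by step functions shows that $b\mapsto\int_0^tS(t-r)Bb(r)\,dr$ is compact for each $t$. If $b_n\to0$ weakly, these integrals therefore tend to zero for each $t$, with a uniform bound. By Grönwall's inequality and dominated convergence, so does $(\mathcal Bb_n)(t)$. Then (3.4) gives $\Psi\mathcal Bb_n\to0$ in $L^2$. Hence $\Psi\mathcal B$ is compact, and $I-\Psi\mathcal B$ has closed range.

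Given $u$, set $b=\mathbb Eu-P^\circ\bar x$. Then $\bar x=\Phi_F(\cdot,0)\bar\xi+\mathcal Bb$, and
$$\mathbb E\rho[u]=(I-\Psi\mathcal B)b-b_0,\qquad b_0=\Psi\big(\Phi_F(\cdot,0)\bar\xi\big)+\psi .$$
If $\inf\mathcal R=0$, then $b_0$ lies in the closure of the range. Thus $(I-\Psi\mathcal B)b=b_0$ for some $b$. The law $u=P^\circ x+b$ in (3.5) then gives $\rho[u]=0$. ∎

## 5. Attainable Rates

### 5.1. A Stochastic Heat Equation

Let $H=U=L^2(\mathbb R^d)$ and fix $f>2$. Let $\beta_i$ be independent real Brownian motions and let $\xi\in H$ be deterministic. Consider the game
$$\begin{gathered}dx_i=(\Delta x_i+u_i)\,dt+x_i\,d\beta_i,\qquad x_i(0)=\xi,\\ J_i^{[N]}=\mathbb E\int_0^T|u_i|^2dt+\mathbb E|x_i(T)-fx^{(N)}(T)|^2 .\end{gathered} \tag{5.1}$$
It satisfies A3.1. We assume A3.2 throughout this section.

A hat on a function now denotes its unitary Fourier transform. We write $\nu$ for the frequency and $p=|\nu|^2$. Put $h_p(\tau)=1+\int_0^\tau e^{(1-2p)r}dr$. The Riccati equation reduces to $-\dot\Pi_p=(1-2p)\Pi_p-\Pi_p^2$ with $\Pi_p(T)=1$. Hence $\Pi(t)$ and $\Phi(T,t)$ are the Fourier multipliers
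$$\Pi_p(t)=\frac{h_p'(T-t)}{h_p(T-t)},\qquad\phi_p(t)=\frac{e^{-p(T-t)}}{h_p(T-t)} .$$
Moreover, $K=I$, $Y_i=Z=0$, $\psi=0$ and $(\Psi g)(t)=f\Phi(T,t)g(T)$.

Define $w(p)=\int_0^T\phi_p(t)^2dt$ and $\delta(p)=1-fw(p)$. Since $\phi_p(T-\tau)^2=e^{-\tau}h_p'(\tau)/h_p(\tau)^2$, integration by parts gives
$$w(p)=1-\frac{e^{-T}}{h_p(T)}-\int_0^T\frac{e^{-\tau}}{h_p(\tau)}\,d\tau .$$
Thus $\delta$ is smooth, $\delta'>0$, and $\delta(p)\to1$ as $p\to\infty$. Also $\delta(0)=1-\frac f2(1-e^{-2T})$, which has the sign of $T_c-T$, where
$$T_c=\frac12\log\frac f{f-2}.$$

Finally, let $X_p$ solve the scalar equation
$$dX_p=\big(-(p+\Pi_p)X_p+f\phi_p\big)dt+X_p\,d\beta_1,\qquad X_p(0)=0,$$
and put
$$\kappa(p)=f^2\int_0^T\phi_p(t)^2\int_0^t\phi_p(r)^2\,\mathbb EX_p(r)^2\,dr\,dt .$$
This function is continuous. It is strictly positive because $\mathbb EX_p(r)>0$ for $r>0$. It is bounded because $0<\phi_p\le1$ and $p+\Pi_p\ge0$.

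**Proposition 5.1 (Spectral Formula).** *For the game (5.1), let*
$$I(\lambda)=\int_{\mathbb R^d}\frac{\lambda\kappa(p)\,\phi_p(0)^2}{\delta(p)^2+\lambda\kappa(p)w(p)}\,|\hat\xi(\nu)|^2\,d\nu . \tag{5.2}$$
*An equilibrium exists if and only if $I(\lambda)=O(\lambda)$ as $\lambda\to0$. If none exists, then $\epsilon_N\sim I(1/N)$.*

*Proof.* For $u\in\mathcal U$, put $m=\bar x(T)$. Then $u=-\Pi x+f\Phi(T,\cdot)m+\rho$. Taking expectations in the state equation gives
$$\delta(p)\hat m-\phi_p(0)\hat\xi=\int_0^T\phi_p(t)\,\mathbb E\hat\rho(t)\,dt . \tag{5.3}$$
Conversely, each pair $(m,\rho)\in H\times\mathcal U$ satisfying (5.3) comes from the control given by this feedback law. Apply the Cauchy–Schwarz inequality at each frequency. It shows that the least value of $\mathcal R=\|\rho\|^2$ for given $m$ is
$$\int_{\mathbb R^d}\frac{|\delta\hat m-\phi_p(0)\hat\xi|^2}{w}\,d\nu ,$$
attained by a deterministic $\rho$ whenever it is finite.

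Let $x^m$ have Fourier transform $X_p\hat m$. By (2.1), $|x-x^m|_{\mathcal H}\le C(1+\|\rho\|)$. The process
$$\omega(t)=-f\Phi(T,t)\big(\mathbb E[x(T)\,|\,\mathcal F^1_t]-\mathbb Ex(T)\big) \tag{5.4}$$
is a bounded linear function of $x(T)$. With $x^m$ in place of $x$, the Itô isometry shows that its squared norm is $\mathcal V_0(u)=\int\kappa|\hat m|^2d\nu$. Hence
$$\Big|\sqrt{\mathcal R+\lambda\mathcal V}-\sqrt{\mathcal R+\lambda\mathcal V_0}\Big|\le C\sqrt\lambda\,\big(1+\sqrt{\mathcal R}\big).$$

The functional $\mathcal R+\lambda\mathcal V_0$ is minimized at each frequency by
$$\hat m=\frac{\delta\,\phi_p(0)}{\delta^2+\lambda\kappa w}\,\hat\xi .$$
This multiplier is real, even and bounded, so $m\in H$. The minimum is $I(\lambda)$. For $\lambda\le1$, both minimizations can be restricted to a fixed sublevel set of $\mathcal R$. Therefore $|\sqrt{\theta(\lambda)}-\sqrt{I(\lambda)}|\le C\sqrt\lambda$. Since $\theta(\lambda)/\lambda\to\mathcal V_*$, Theorem 4.3 completes the proof. ∎

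**Theorem 5.2 (Rates at Every Horizon).** *In the game (5.1), suppose $\hat\xi$ is continuous and nowhere zero. Then $\epsilon_N\sim c\,r_N$ for some $c>0$, where $r_N$ is given below.*

| Horizon | Dimension | Equilibrium exists | $r_N$ |
|---|---|---|---|
| $T<T_c$ | any | yes | $N^{-1}$ |
| $T=T_c$ | $d\ge5$ | yes | $N^{-1}$ |
| $T=T_c$ | $d=4$ | no | $N^{-1}\log N$ |
| $T=T_c$ | $d\le3$ | no | $N^{-d/4}$ |
| $T>T_c$ | any | no | $N^{-1/2}$ |

*Proof.* Outside any neighborhood of $\{\delta=0\}$, the integral (5.2) contributes $O(\lambda)$. For $T<T_c$ this set is empty, so $I(\lambda)=O(\lambda)$.

For $T=T_c$ the set is $\{0\}$, and $\delta\sim\delta'(0)|\nu|^2$ near it. As $\nu\to0$, the integrand is asymptotic to $c_1\lambda/(|\nu|^4+c_2\lambda)$, uniformly in $\lambda$, with $c_1,c_2>0$. The substitution $\nu=\lambda^{1/4}\nu'$ gives $I(\lambda)\sim c\lambda^{d/4}$ for $d\le3$ and $I(\lambda)\sim c\lambda\log(1/\lambda)$ for $d=4$. For $d\ge5$, $|\nu|^{-4}$ is locally integrable, so $I(\lambda)=O(\lambda)$.

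For $T>T_c$, $\delta$ has a single simple zero $p_*>0$. Use polar coordinates and substitute $|\nu|=\sqrt{p_*}+\sqrt\lambda\,r$. Since $w(p_*)=1/f$, we obtain
$$I(\lambda)\sim\sqrt\lambda\;\frac{\pi\sqrt{f\kappa(p_*)}\;\phi_{p_*}(0)^2}{2\sqrt{p_*}\;\delta'(p_*)}\int_{|\nu|^2=p_*}|\hat\xi|^2\,dS ,$$
where $dS$ is surface measure (counting measure if $d=1$).

Proposition 5.1 now gives the existence statements and the last three rates. For the first two rates, it remains to show that $\mathcal V_*>0$. At the equilibrium $u_*$, (5.4) becomes
$$\omega(t)=-f\Phi(T,t)\int_0^t\Phi(T,r)x_*(r)\,d\beta_1(r).$$
The operators $\Phi(T,\cdot)$ are injective, and $x_*$ is mean-square continuous with $x_*(0)=\xi\ne0$. By the Itô isometry, $\omega\ne0$. ∎

### 5.2. Characterization of the Rates

Call a positive sequence $\{r_N\}_{N\ge1}$ *admissible* if it is nonincreasing and $Nr_N$ is nondecreasing and unbounded.

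**Theorem 5.3 (Attainable Rates).** *If A3.1–A3.2 hold and no mean field equilibrium exists, then $\epsilon_N\sim r_N$ for an admissible sequence. Conversely, for every admissible sequence there is a game satisfying A3.1, with no mean field equilibrium, such that $\epsilon_N\asymp r_N$ under A3.2. If $r_N\to0$, one can take (5.1) with any $d$, any $f>2$, any $T>T_c$ and a suitable $\xi$.*

*Proof.* For the first statement, take $r_N=\theta(1/N)$ and use Theorem 4.3 and its proof.

Now let $r_N$ be admissible with $r_N\to0$. We use the concave majorant construction of interpolation theory [17]. Put $a_0=0$ and
$$a_N=\inf_{n\ge1}r_n(n+N),\qquad N\ge1 .$$
This sequence is concave and nondecreasing, and admissibility gives $Nr_N\le a_N\le2Nr_N$. Its increments $b_j=a_j-a_{j-1}$ satisfy $0\le b_j\le a_j/j$, so they decrease to zero. The numbers $c_j=b_j-b_{j+1}$ are thus nonnegative and summable, and
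$$\sum_{j\ge1}c_j\min(j,N)=\sum_{n=1}^Nb_n=a_N .$$

Fix $T>T_c$ and consider the shells
$$\mathcal S_j=\Big\{\nu:\frac1{2\sqrt{j+1}}<\delta(|\nu|^2)\le\frac1{2\sqrt j}\Big\},\qquad j\ge1 .$$
They are disjoint, have positive measure, and lie in one bounded set. On that set $\kappa$, $w$ and $\phi_p(0)$ stay between positive constants. Define
$$\hat\xi=\sum_{j\ge1}\big(c_j/|\mathcal S_j|\big)^{1/2}\mathbf 1_{\mathcal S_j}.$$
This function is real, even and square integrable, so $\xi\in H$. By (5.2),
$$I(1/N)\asymp\sum_jc_j\frac j{j+N}\asymp\frac{a_N}N\asymp r_N .$$
Since $Nr_N\to\infty$, Proposition 5.1 shows that no equilibrium exists and that $\epsilon_N\asymp r_N$.

If $r_N$ has a positive limit, use (5.1) with $H=U=\mathbb R$, $\Delta$ replaced by $0$, $\xi=1$ and $T=T_c$. Then (5.3) holds with $p=0$ and $\delta=0$. Hence $\inf\mathcal R=\phi_0(0)^2/w(0)=f-2>0$, and $\epsilon_N\to f-2$ by Theorem 4.3. ∎

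For example, a gap of order $N^{-1}\log\log N$ is compatible with the absence of an equilibrium. The threshold $1/N$ in Theorem 4.3 is therefore sharp.

## 6. Concluding Remarks

### 6.1. A Toy Model with Additive Noise

Assumption A3.1 cannot be removed from Theorem 4.3. Take $H=U=\mathbb R$, $T=1$, $P=0$, $k_N=1$, and
$$dx_i=u_i\,dt+\sigma\,d\beta_i,\qquad x_i(0)=\xi=1,\qquad J_i^{[N]}=\mathbb E\int_0^1u_i^2\,dt+\mathbb E\big(x_i(1)-2x^{(N)}(1)\big)^2 .$$
The optimal response to $g$ satisfies $\mathbb Eu(t)=2g(1)-\mathbb Ex(1)$. A fixed point would give $g(1)=1+g(1)$, so no mean field equilibrium exists.

For $\sigma=0$, the constant controls $u_i=N/2-1$ satisfy the first-order conditions
$$u_i=-\Big(1-\frac2N\Big)\big(x_i(1)-2x^{(N)}(1)\big).$$
By convexity they form an exact Nash equilibrium. For $\xi=0$ and any $\sigma$, the path $g=0$ is a fixed point, and Proposition 4.1 gives a symmetric profile with gap $O(1/N)$. By the formula in Step 2 of that proposition, $\mathcal E_i^{1/2}$ is a seminorm of $(\xi,\sigma,\mathbf v)$. Adding the two profiles therefore gives $\epsilon_N=O(1/N)$ for $\xi=1$ and every $\sigma$.

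The mean field in this example has size $N$, and additive noise does not grow with it. Under A3.1, Theorem 3.2 shows that a large, nearly consistent mean field creates fluctuations that an informed agent can exploit.

### 6.2. Scope of the Results

We do not claim that A3.1 is necessary for the converse. When $F_1$ or $F_2$ is nonzero, an agent's own state carries information about the population, and the lower bounds do not cover nonlinear state feedbacks or gains that depend on $N$. Common noise is not covered, nor is observation of an agent by a positive fraction of the population.
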